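# Strong convergence of a small-step inertial algorithm for bounded maximal monotone maps: a short proof by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convergence of the inertial algorithm of Chidume, Adamu and Nnakwe. The setting is an everywhere defined maximal monotone map with a zero, on a uniformly convex and uniformly smooth real Banach space. The regularization parameter decreases to zero, and only three of the nine original parameter conditions are used. The iterates converge strongly to the zero of least norm if and only if both they and the selected values of the map are bounded. This holds when the map is bounded on a suitable ball and the constant controlling the steps is small enough. The original proof also relies on these two requirements, although its statement omits them, and examples show that the statement is false without either one. Our argument applies one inequality twice to a running average of the iterates, and uses neither resolvents nor the regularization path. Applications to convex minimization and Hammerstein equations are included.

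**MSC:** 47H05; 47J25; 47J05

**Keywords:** Monotone maps; Inertial algorithm; Tikhonov regularization; Averaging; Strong convergence

## 1 Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space, with dual $E^*$ and normalized duality map $J$. A map $A:E\rightrightarrows E^*$ with graph $G(A)$ is *monotone* if

$$\langle x-y,u-v\rangle\ge0\quad\text{for all }(x,u),(y,v)\in G(A).$$

It is *maximal monotone* if it has no proper monotone extension, and *bounded* if it takes bounded sets to bounded sets. Convex minimization problems and Hammerstein equations both lead to the inclusion $0\in Az$ for a maximal monotone map.

In Hilbert space, Bruck [5] approximated a solution strongly by taking explicit steps for $A+\theta_nI$, where $\theta_n\downarrow0$. Chidume and Idu [9] treated bounded maps from $E$ to $E^*$. Chidume, Adamu and Nnakwe [8] studied the inertial scheme

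$$\begin{cases}w_n=z_n+\beta_n(z_n-z_{n-1}),\\ z_{n+1}=J^{-1}(Jw_n-\lambda_n\mu_n-\lambda_n\theta_nJw_n),\quad \mu_n\in Aw_n,\ n\ge1.\end{cases}\tag{1.1}$$

They imposed nine conditions on the parameters, which involve two constants $\gamma_0,K>0$ and are recalled in Section 3. Their main result is the following.

**Statement 1.1** ([8, Theorem 3.2]) *If $A$ is maximal monotone, $D(A)=E$ and $A^{-1}(0)\neq\emptyset$, then for all $z_0,z_1\in E$ the iterates (1.1) converge strongly to a zero of $A$.*

This statement has to be read together with its proof. There $\theta_n\downarrow0$ [8, Lemma 2.8], and $\gamma_0$ is chosen small in terms of a bound for $A$ on a ball $B$ determined by $z_1$ and a zero [8, (3.2)–(3.6)]. The chosen $\gamma_0$ is positive only if $A$ is bounded on $B$. We prove the theorem with these requirements made explicit. Without them it is false: Section 5 shows that neither the smallness of $\gamma_0$ nor the bound on $A$ can be omitted. We also give a necessary and sufficient condition for convergence that applies to every map in Statement 1.1 and to all $\gamma_0,K$.

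The proof in [8], like Bruck's, compares the iterates with the solutions $y_n$ of $0\in Ay_n+\theta_nJy_n$. It needs the surjectivity theorem for maximal monotone maps to produce $y_n$, a theorem of Reich [15] to make $y_n$ converge, and estimates for $y_n-y_{n-1}$ and $Jy_n-Jy_{n-1}$ to show that the iterates keep up.

In Hilbert space, other routes are known. Cominetti, Peypouquet and Sorin [11] proved convergence of the regularized flow when the parameter tends to zero, is not integrable and has bounded variation. Boţ and Nguyen [4] compare that flow directly with the zero of least norm, after showing by differentiation that the residual tends to zero. Chen [7] estimates the residual of the explicit scheme for Lipschitz maps. These residual estimates use the inner product, together with continuous time or Lipschitz continuity.

In this paper we need neither the points $y_n$ nor a residual estimate. We introduce the average

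$$x_{n+1}=(1-\lambda_n\theta_n)x_n+\lambda_n\theta_nw_n.$$

Let $p$ be the zero of least norm, and let $\phi$ be the distance-like functional of Section 2. A single inequality shows both that the weak cluster points of $\{x_n\}$ are zeros and that

$$\phi(p,z_n)\le\|p\|^2-\|x_n\|^2+o(1).$$

No zero has smaller norm than $p$, so $\phi(p,z_n)\to0$.

Testing averages against the graph of $A$ is the classical device behind the *weak ergodic* theorems of Baillon and Brézis [3] and Bruck [6]; see also [2]. The point here, which we have not seen elsewhere, is that with the weights $\lambda_n\theta_n$ it gives *strong* convergence of the iterates (1.1) themselves.

## 2 Preliminaries

We use some textbook facts about $E$ (see [10] and [13, §1.e]). The space is reflexive. The map $J:E\to E^*$, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, is a homogeneous bijection and is uniformly continuous on bounded sets. The modulus of convexity

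$$\delta_E(t)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\}$$

satisfies $0<\delta_E(t)\le t/2$ on $(0,2]$, and $\delta_E(t)/t$ is nondecreasing. Put

$$\delta_E^{-1}(s)=\sup\{t\in[0,2]:\delta_E(t)\le s\},$$

$$\omega_J(t)=\sup\{\|Jx-Jy\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\le t\}.$$

Defining $\omega_J$ on a larger ball would only strengthen condition (C3) below.

Alber's functional [1] is

$$\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2\ \ge\ (\|y\|-\|x\|)^2.$$

Expanding the definition gives

$$\phi(y,z)=\phi(y,w)+\phi(w,z)+2\langle w-y,Jz-Jw\rangle,\tag{2.1}$$

$$2\langle w-y,Jw\rangle=\phi(y,w)+\|w\|^2-\|y\|^2.\tag{2.2}$$

If $A$ is maximal monotone, then by definition

$$0\in Ax\iff\langle x-y,v\rangle\le0\ \text{ for all }(y,v)\in G(A).\tag{2.3}$$

Thus $A^{-1}(0)$ is closed and convex. When it is nonempty, it has a unique element of least norm.

The next three lemmas are standard (compare [1], [12] and [18], respectively). Proofs are included so that the argument is complete.

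**Lemma 2.1** *If $L>0$ and $\|x\|,\|y\|\le L$, then*

$$\|Jx-Jy\|\le L\,\omega_J(\|x-y\|/L),\qquad\|x-y\|\le L\,\delta_E^{-1}(2\|Jx-Jy\|/L).$$

*Proof* The first inequality follows from homogeneity. For the second, we may assume $x\ne y$ and $a:=\|x\|\ge\|y\|$. Then

$$2a^2\delta_E(\|x-y\|/a)\le2a^2-\langle x+y,Jx\rangle=\|Jx\|^2-\|Jy\|^2+\langle y,Jy-Jx\rangle\le3a\|Jx-Jy\|.$$

Hence $L\delta_E(\|x-y\|/L)\le a\delta_E(\|x-y\|/a)\le2\|Jx-Jy\|$. □

**Lemma 2.2** *If $\phi(p,z_n)\to0$, then $z_n\to p$.*

*Proof* We have $\|z_n\|\to\|p\|$, and hence $\langle p,Jz_n\rangle\to\|p\|^2$. We may assume $p\neq0$. Since $\|z_n\|\|z_n+p\|\ge\langle z_n+p,Jz_n\rangle\to2\|p\|^2$, we get $\|z_n+p\|\to2\|p\|$. Uniform convexity gives $z_n\to p$. □

**Lemma 2.3** *Let $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. If real numbers $a_n$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n)$, then $\limsup a_n\le0$.*

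*Proof* For each $\epsilon>0$, eventually $a_{n+1}-\epsilon\le(1-\alpha_n)(a_n-\epsilon)$. Iterate this and use $\prod(1-\alpha_n)=0$. □

## 3 Main results

Throughout this section, $A:E\rightrightarrows E^*$ is maximal monotone, $D(A)=E$, $A^{-1}(0)\ne\emptyset$, and $z_n,w_n,\mu_n$ are given by (1.1). The parameters $\lambda_n,\theta_n,\beta_n$ lie in $(0,1)$ and satisfy, for some $\gamma_0,K>0$:

- (C1) $\theta_n$ is nonincreasing, $\theta_n\to0$, and $\sum\lambda_n\theta_n=\infty$;
- (C2) $\delta_E^{-1}(K\lambda_n)\le\gamma_0\theta_n^2$;
- (C3) $\omega_J(K\beta_n)\le\gamma_0\lambda_n^4\theta_n$.

These are conditions (i), (ii) and (iv) of [8], together with $\theta_n\downarrow0$. We shall not use the other six. With $\eta_n=K(\theta_{n-1}/\theta_n-1)$, they read

$$\delta_{E^*}^{-1}(K\lambda_n)\le\gamma_0\theta_n^2,\quad\lambda_n\le\gamma_0\theta_n,\quad\delta_X^{-1}(\eta_n)\to0,\quad\frac{\delta_X^{-1}(\eta_n)}{\lambda_n\theta_n}\to0\quad(X=E,E^*).\tag{3.1}$$

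Write $\alpha_n=\lambda_n\theta_n$. Since $\delta_E(t)\le t/2$, conditions (C1) and (C2) force $\lambda_n\to0$. For $R>0$, set

$$L=4R\max\{1,2/K\},\qquad\varepsilon_n=8RL\gamma_0(\theta_n+\lambda_n^3).$$

Then $\varepsilon_n\to0$ for each fixed $R$. We begin with the inequality on which the whole proof rests.

**Lemma 3.1** *Let $(y,v)\in G(A)$ and $\|y\|,\|z_{n-1}\|,\|z_n\|\le R$. Then $\phi(y,w_n)\le\phi(y,z_n)+\varepsilon_n$. If also $\|\mu_n\|\le R$, then*

$$\phi(y,z_{n+1})+2\lambda_n\langle w_n-y,v\rangle\le(1-\alpha_n)\phi(y,z_n)+\alpha_n\big(\|y\|^2-\|w_n\|^2+\varepsilon_n\big).\tag{3.2}$$

*Proof* We have $\|w_n\|\le3R$ and $\|w_n-z_n\|\le2R\beta_n\le LK\beta_n$. By (2.1), Lemma 2.1 and (C3),

$$\phi(y,w_n)-\phi(y,z_n)\le2\|w_n-y\|\|Jw_n-Jz_n\|\le8RL\gamma_0\alpha_n\lambda_n^3.\tag{3.3}$$

This proves the first claim.

If $\|\mu_n\|\le R$, then $\|z_{n+1}\|\le4R$ and $\|Jz_{n+1}-Jw_n\|\le4R\lambda_n\le LK\lambda_n/2$. By (2.1) with $y=z$, Lemma 2.1 and (C2),

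$$\phi(w_n,z_{n+1})\le2\|w_n-z_{n+1}\|\|Jw_n-Jz_{n+1}\|\le8RL\gamma_0\alpha_n\theta_n.\tag{3.4}$$

Since $Jz_{n+1}-Jw_n=-\lambda_n\mu_n-\alpha_nJw_n$, identities (2.1) and (2.2) give

$$\phi(y,z_{n+1})+2\lambda_n\langle w_n-y,\mu_n\rangle=(1-\alpha_n)\phi(y,w_n)+\alpha_n(\|y\|^2-\|w_n\|^2)+\phi(w_n,z_{n+1}).$$

Insert (3.3), (3.4) and the monotonicity inequality $\langle w_n-y,\mu_n\rangle\ge\langle w_n-y,v\rangle$. □

**Lemma 3.2** *Let $0\in Az^*$ and $r>r_0:=\max\{\|z^*\|^2,\phi(z^*,z_1)\}$. Suppose that $A$ is bounded on $B=\{x:\phi(z^*,x)<r\}$. Let $R$ bound the norms of $z_0$ and of all elements of $B$ and $A(B)$. If*

$$\gamma_0\le\frac{r-r_0}{32RL},\tag{3.5}$$

*then $\{z_n\}$ and $\{\mu_n\}$ are bounded.*

*Proof* Put $s=(r+r_0)/2$, so that $\varepsilon_n<r-s=s-r_0$. Suppose that $\phi(z^*,z_k)\le s$ for $1\le k\le n$, as is true for $n=1$. The first claim of Lemma 3.1 gives $w_n\in B$, so $\|\mu_n\|\le R$. Now (3.2) with $(y,v)=(z^*,0)$ gives

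$$\phi(z^*,z_{n+1})\le(1-\alpha_n)s+\alpha_n(r_0+\varepsilon_n)\le s.$$

The result follows by induction. □

**Theorem 3.3** *Let $E$ be a uniformly convex and uniformly smooth real Banach space. Let $A:E\rightrightarrows E^*$ be maximal monotone with $D(A)=E$ and $A^{-1}(0)\neq\emptyset$, and let $p$ be its zero of least norm. For arbitrary $z_0,z_1\in E$, define $\{z_n\}$ by (1.1), with parameters satisfying (C1)–(C3).*

*(a) If $\{z_n\}$ and $\{\mu_n\}$ are bounded, then $z_n\to p$ strongly. Conversely, if $\{z_n\}$ converges strongly, then both sequences are bounded.*

*(b) In particular, $z_n\to p$ strongly if $A$ is bounded on a set $B$ as in Lemma 3.2 and $\gamma_0$ satisfies (3.5).*

*Proof* Suppose that both sequences are bounded. For each $(y,v)\in G(A)$, inequality (3.2) then holds for all $n$, with a fixed $R$ depending on $y$. Define a bounded sequence by

$$x_1=0,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nw_n.$$

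First fix $(y,v)\in G(A)$ and put $a_n=\theta_n\phi(y,z_n)+2\langle x_n-y,v\rangle$. Multiplying (3.2) by $\theta_n$ and using $\theta_{n+1}\le\theta_n$, we obtain

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\theta_n(\|y\|^2+\varepsilon_n).$$

Since $\phi\ge0$, Lemma 2.3 gives $\limsup\langle x_n-y,v\rangle\le0$. By (2.3), every weak subsequential limit of $\{x_n\}$ is a zero of $A$. Reflexivity and weak lower semicontinuity of the norm therefore give

$$\liminf\|x_n\|\ge\|p\|.\tag{3.6}$$

Next put $b_n=\phi(p,z_n)+\|x_n\|^2-\|p\|^2$. By convexity,

$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+\alpha_n\|w_n\|^2.$$

Add this to (3.2) with $(y,v)=(p,0)$. The terms in $\|w_n\|^2$ cancel, leaving

$$b_{n+1}\le(1-\alpha_n)b_n+\alpha_n\varepsilon_n.$$

Thus $\limsup b_n\le0$ by Lemma 2.3. Together with (3.6), this gives $\phi(p,z_n)\to0$, and $z_n\to p$ by Lemma 2.2.

Conversely, if $\{z_n\}$ converges strongly, so does $\{w_n\}$. A monotone map is locally bounded at interior points of its domain [16], so $\{\mu_n\}$ is bounded. This proves (a), and (b) follows from Lemma 3.2. □

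*Remark 1* Part (b) is the theorem of [8] with the requirements of its proof stated. The set $B$ used there, with $r>\max\{4\|z^*\|^2,\phi(z^*,z_1)\}$, is allowed in Lemma 3.2. Our explicit threshold (3.5) replaces [8, (3.6)], which contains an unspecified constant. Part (a) involves no threshold, so it applies whenever the bounds on $z_n$ and $\mu_n$ used in [8] are valid.

*Remark 2* In [8], the bound for $A$ on $B$ is claimed to follow from $D(A)=E$. That argument takes a supremum over $s$ with $v$ fixed, although $s=-y$ and $v\in Ay$. The claim holds in finite dimensions, by local boundedness and compactness, but it fails in Example 2 below.

*Remark 3* Conditions (C1)–(C3) can be met for every $E$, $\gamma_0$ and $K$. For $k=2,3,\dots$, take $\theta_n=1/k$ on consecutive blocks of indices. On each block choose a constant $\lambda_n$ satisfying (C2), and then a constant $\beta_n$ satisfying (C3). Make the block long enough to contribute at least $1$ to $\sum\lambda_n\theta_n$.

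## 4 Applications

### 4.1 Application to convex minimization

**Corollary 4.1** *Let $f:E\to\mathbb R$ be convex and bounded on bounded sets, and suppose that it has a minimizer. Under (C1)–(C3) and (3.5), algorithm (1.1) with $A=\partial f$ converges strongly to the minimizer of least norm.*

*Proof* The function $f$ is Lipschitz on bounded sets, so $\partial f$ is everywhere defined and bounded. The subdifferential of a continuous convex function is maximal monotone [17], and its zeros are the minimizers. Apply Theorem 3.3(b). □

### 4.2 Application to Hammerstein equations

The space $X=E\times E^*$, with norm $(\|u\|^2+\|v\|^2)^{1/2}$, is uniformly convex and uniformly smooth.

**Corollary 4.2** *Let $F:E\to E^*$ and $T:E^*\to E$ be continuous, bounded and monotone, and suppose that $u+TFu=0$ has a solution. Put $A(u,v)=(Fu-v,Tv+u)$. Under (C1)–(C3) and (3.5) for $X$ and $A$, algorithm (1.1) converges strongly to a pair $(u^*,Fu^*)$ with $u^*+TFu^*=0$.*

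*Proof* The map $A:X\to X^*$ is bounded, continuous and monotone. An everywhere defined continuous monotone map is maximal [14]. The zeros of $A$ are exactly the pairs described, so Theorem 3.3(b) applies. □

## 5 Illustration of the hypotheses

This section is not needed for the proofs above. It shows that Statement 1.1 fails if either requirement of Theorem 3.3(b) is omitted, even under all nine conditions of [8].

We work in a Hilbert space $H$, where $J=I$, $\omega_J(t)\le t$ and $\delta_H^{-1}(s)\le\sqrt{8s}$. For an integer $m\ge2$, take

$$\lambda_n=\min\{1/m,n^{-1/4}\},\qquad\theta_n=\lambda_n^{1/8},\qquad\beta_n=\lambda_n^5.\tag{5.1}$$

For large $n$ we have $\lambda_n\theta_n=n^{-9/32}$ and $\delta_H^{-1}(\eta_n)=O(n^{-1/2})$. Comparing powers of $\lambda_n$ now shows that, for any given $\gamma_0,K$, conditions (C1)–(C3) and (3.1) hold once $m$ is large. They still hold if $\theta_1,\dots,\theta_m$ are replaced by one larger number in $(0,1)$.

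Both examples use the following divergence test. Suppose that $\|Ax\|\ge(\|x\|-2)\|x\|$ for all $x$. Then

$$\|z_{n+1}\|\ge(\lambda_n\|w_n\|-3)\|w_n\|.\tag{5.2}$$

Suppose also that, for some $n$,

$$\|z_n\|\ge\max\{\|z_{n-1}\|,5/\lambda_n\}.\tag{5.3}$$

Then $\|w_n\|\ge\|z_n\|$, so $\|z_{n+1}\|\ge2\|z_n\|$. Since $\lambda_{n+1}\ge\lambda_n/2$, condition (5.3) passes to $n+1$. Hence $\|z_n\|\to\infty$.

**Example 1** (The smallness of $\gamma_0$ cannot be omitted) Let $Qx=(\|x\|-2)_+x$, the gradient of the convex function $x\mapsto\int_0^{\|x\|}t(t-2)_+\,dt$. This map is bounded and maximal monotone, and $Q0=0$. Take $A=Q$, and fix $z_1$ and the parameters (5.1). As $\|z_0\|\to\infty$ we have $\|w_1\|\to\infty$, and so $\|z_2\|\to\infty$ by (5.2). For large $\|z_0\|$, therefore, (5.3) holds at $n=2$ and the iterates diverge.

**Example 2** (The bound on $A$ cannot be omitted) *There are a Hilbert space $H$, a continuous maximal monotone map $A:H\to H$ with $A0=0$, and starting points $z_0=z_1$ with the following property. For every $\gamma_0,K>0$, some parameters satisfying (C1)–(C3) and (3.1) give $\|z_n\|\to\infty$.*

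Let $H$ be complex $L_2((-\pi,\pi),ds/2\pi)$, regarded as a real Hilbert space. Put

$$(Sx)(s)=-isx(s),\qquad u_t(s)=e^{its},\qquad r_j=\tfrac12(1+1/j).$$

The linear map $S$ is bounded, and $\langle Sx,x\rangle=0$. The vectors $u_j$, $j\in\mathbb Z$, are orthonormal, and $|\langle u_t,u_j\rangle|\le1/\pi$ when $|t-j|\ge1$. Take $z_0=z_1=u_0$ and

$$Ax=Sx+Qx+\sum_{j\ge2}c_j\big(\langle x,u_j\rangle-r_j\big)_+u_j,$$

with constants $c_j>0$ to be chosen. Since $\langle x,u_j\rangle\to0$ and $r_j>1/2$, only finitely many terms are nonzero on the ball of radius $1/4$ about any $x$. Thus $A$ is continuous and monotone, hence maximal. Also $A0=0$ and $\langle Ax,x\rangle\ge\langle Qx,x\rangle$, so the divergence test applies.

Fix $k\ge2$ and $\rho\in(r_k,r_{k-1})$. Use (5.1) with $m$ large, replacing $\theta_1,\dots,\theta_m$ by $\log(1/\rho)$. First run (1.1) with $S$ in place of $A$.

For $n\le km+1$ we have $\lambda_n=1/m$. The quantity $\max\{\|z_{n-1}\|,\|z_n\|\}$ grows by a factor of at most $1+O(1/m)$ per step, so these iterates are bounded independently of $m$. Up to an error $O(m^{-9/8})$ per step, they therefore follow Euler's method with step $1/m$ for

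$$\xi'=-S\xi-\log(1/\rho)\mathbf 1_{[0,1)}(t)\,\xi,\qquad\xi(0)=u_0.$$

The solution is $\xi(t)=\rho^{\min\{t,1\}}u_t$. The discrete Gronwall inequality gives

$$\max_{1\le n\le km+1}\|w_n-\xi((n-1)/m)\|\to0\quad\text{as }m\to\infty.\tag{5.4}$$

We have $\langle\xi(k),u_k\rangle=\rho>r_k$. On the other hand, let $t\in[0,k]$ and $j\ge2$ with $j\ne k$.

- If $|t-j|\ge1$, then $\langle\xi(t),u_j\rangle\le1/\pi<1/2<r_j$.
- Otherwise $t>1$ and $j<k$, so $\langle\xi(t),u_j\rangle\le\rho<r_{k-1}\le r_j$.

These gaps are uniform in $t$ and $j$. By (5.4), we can fix $m$ so large that:

1. conditions (C1)–(C3) and (3.1) hold with $K=k$ and $\gamma_0=1/k$;
2. there is a first index $\ell\le km+1$ with $\langle w_\ell,u_k\rangle>r_k$;
3. $\|w_n\|<2$ and $\langle w_n,u_j\rangle<r_j$ for all $n\le\ell$ and all $j\ge2$ with $j\ne k$.

Whatever the constants $c_j$ are, the runs for $A$ and $S$ agree up to $w_\ell$, and

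$$Aw_\ell=Sw_\ell+c_k(\langle w_\ell,u_k\rangle-r_k)u_k.$$

Choose $c_k$ so large that the run for $A$ satisfies (5.3) at $n=\ell+1$. This choice does not involve the other $c_j$, so it can be made for every $k$.

For the resulting map $A$, each of these runs diverges. Given $\gamma_0$ and $K$, the $k$th run satisfies all the conditions as soon as $k\ge\max\{2,K,1/\gamma_0\}$. □

## 6 Conclusions

Under (C1)–(C3), for an everywhere defined maximal monotone map with a zero on a uniformly convex and uniformly smooth space, algorithm (1.1) converges strongly exactly when $\{z_n\}$ and $\{\mu_n\}$ are bounded. The limit is then the zero of least norm. A bound for $A$ on $B$ and a small $\gamma_0$ guarantee this, and neither requirement can be deleted. Boundedness and convergence both follow from inequality (3.2). Replacing the regularization path by a running average removes the need for the surjectivity theorem, Reich's theorem, the estimates along the path and six of the nine parameter conditions.
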